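# The Exact Cost of Quantifiers in the Vapnik-Chervonenkis Dimension of Concept Classes Parameterized by Real Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldberg and Jerrum bounded the Vapnik-Chervonenkis (V-C) dimension of concept classes with $k$ real parameters whose membership test is a quantifier-free formula, an algorithm, or a quantified formula. They gave matching lower bounds in the first two cases only. We ask by exactly what factor a given quantifier prefix can multiply the V-C dimension. For alternating blocks of $n_1,\dots,n_\omega$ real variables the answer is $P=\prod_i(n_i+1)$. With $s$ atomic predicates of degree $d\ge2$, the largest possible V-C dimension is $\Theta(kP\log sd)$, with absolute constants, once $s$ exceeds a fixed polynomial in the number of quantified variables. The leading constant tends to 1 as $sd$ grows. If the quantifiers are followed by an algorithm of runtime $t$, the answer is $\Theta(kt\prod_{i<\omega}(n_i+1))$, so that the innermost block costs nothing.

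The upper bounds avoid quantifier elimination, and with it an unspecified constant raised to the power $\omega$. The lower bounds include a formula of linear length, with $N$ quantified variables, that defines a set of exactly $2^{2^N}$ real numbers. This double exponent is optimal up to a lower-order term; the best earlier construction known to us has $N/3$ in place of $N$.

**Keywords:** Concept learning, Vapnik-Chervonenkis dimension, quantifier alternation, Warren's theorem

## 1. Introduction

The subject of this paper is the sample size needed to learn concepts whose definitions quantify over real numbers. Such definitions arise when shapes are compared up to a motion (Goldberg and Jerrum, 1995), or when an instance may be altered before it is classified (Filmus et al., 2026). By the results of Blumer et al. (1989), the sample size is governed by the V-C dimension. Our question is how much of this dimension each quantified variable can contribute.

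Section 1.1 fixes notation, section 1.2 reviews earlier work, and section 1.3 lists our results. Upper bounds are proved in section 2.1 and lower bounds in section 2.2. Section 3 applies them to neural nets and to quantifier elimination.

### 1.1. Preliminary Definitions

A concept is represented by $y\in\mathbb R^k$ and an instance by $x\in\mathbb R^n$. A membership test $\Psi(x,y)$ defines the class $\mathcal C$ of all sets $\{x:\Psi(x,y)\}$. A set of instances is *shattered* if each of its subsets is cut out by a concept, and $\mathrm{VCdim}(\mathcal C)$ is the largest size of a shattered set. Logarithms are to base 2.

We study tests of the form
$$\Psi(x,y)=(Q_1z^{[1]}\in\mathbb R^{n_1})\cdots(Q_\omega z^{[\omega]}\in\mathbb R^{n_\omega})\ \Phi(x,y,z^{[1]},\dots,z^{[\omega]}),\tag{1}$$
where $\omega\ge1$, every $n_i\ge1$, and the $Q_i$ alternate between $\exists$ and $\forall$.

**Definition.** With the prefix of (1) we associate the numbers
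$$N=\sum_{i=1}^{\omega}n_i,\qquad P=\prod_{i=1}^{\omega}(n_i+1),\qquad P'=\prod_{i=1}^{\omega-1}(n_i+1).$$

The *matrix* $\Phi$ will be of one of two kinds. A *formula of size $s$ and degree $d$*, where $s,d\ge 1$, is a Boolean combination of at most $s$ distinct polynomial equations or inequalities of degree at most $d$. An *algorithm of runtime $t$* returns a truth value within $t$ steps, each an exact operation $+,-,\times,/$ or a two-way jump on the comparison of a value with zero. Real constants are permitted in the upper bounds. The lower bounds use only integer constants.

### 1.2. Background

In the absence of quantifiers, Goldberg and Jerrum (1995) proved the bounds $O(k\log 2sd)$ for formulas and $O(kt)$ for algorithms, and constructed classes attaining them. For (1) they applied the elimination procedure of Renegar (1992) and obtained
$$O\big(k(k+n)\,2^{O(\omega)}N^\omega\log 2sd\big).$$
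They asked whether the V-C dimension stays polynomial under polynomially many alternations, and suggested that elimination might not be the route to the best bound.

The later procedures of Basu, Pollack and Roy (1996) and Basu (1999) improve this estimate. In their bounds the prefix contributes $P$ to the exponent of $s$, but contributes $\prod_iO(n_i)$ to the exponent of $d$. An unspecified constant is thus raised to the power $\omega$, and in general the resulting V-C bounds are only polynomial in $P$. The topological method of Gabrielov, Vorobjov and Zell (2004) also pays a constant factor per block. For a block of one variable, Lazard's projection (McCallum, Parusiński and Paunescu, 2019) essentially squares the total degree, which is the right rate. Applied one variable at a time, however, it charges $2^r$ for a block of $r$ variables where we need $r+1$.

On the other side, Weispfenning (1988) and Davenport and Heintz (1988) gave short formulas defining doubly exponentially many points. The most economical construction known to us, due to Brown and Davenport (2007), spends three quantified variables each time the number of points is squared. A bare negative answer to the question of Goldberg and Jerrum can be extracted from such constructions; our concern is the exact rate. The V-C dimension of short formulas of Presburger arithmetic was studied by Nguyen and Pak (2019).

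### 1.3. Summary of Results

1. For a matrix of size $s\ge8N$ and degree $d\ge2$, the largest V-C dimension $V$ of a class defined by (1) satisfies
$$kP\log\frac{sd}{48N}\ \le\ V\ \le\ k(\Lambda+\log8\Lambda),\qquad\Lambda=P\log(36sd).$$
The upper bound holds for all $s$ and $d$.

2. For a matrix of runtime $t$, the V-C dimension is $O(ktP')$. This is attained for every prefix once $t$ exceeds a constant multiple of $k+N$.

3. For a fixed prefix and large $s$, the largest number of boundary points of a definable subset of the line is $\Theta((sd)^P)$.

Thus one quantified variable can double the information recoverable from a real parameter, and asymptotically it can do no more. For formulas the order of the blocks is immaterial. For algorithms it matters only in that the last block is free.

## 2. Main Results

### 2.1. Upper Bounds

We use Warren's theorem in the version that counts connected components.

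**THEOREM 2.1** *(Warren, 1968) Let $p_1,\dots,p_m$ be real polynomials of degree at most $d\ge1$ in $k\le m$ variables. The set on which none of them vanishes has at most $2(4edm/k)^k$ connected components.*

We also use the fact that a semi-algebraic set has finitely many connected components, each path-connected (Bochnak, Coste and Roy, 1998, chapter 2).

**THEOREM 2.2** *Let $\mathcal C$ be defined by (1), with a matrix of size $s$ and degree $d$, and put $\Lambda=P\log(36sd)$. Then*
$$\mathrm{VCdim}(\mathcal C)\le k(\Lambda+\log8\Lambda)\le2kP\log(36sd).$$

Since $r+1\le2^r$, the following is immediate.

**COROLLARY 2.1** *With $N$ quantified variables, however arranged, $\mathrm{VCdim}(\mathcal C)\le2^{N+1}k\log(36sd)$.*

In general position, projecting along $r$ variables turns a boundary of degree $D$ into one of degree about $D^{r+1}$, which suggests the product $P$. The difficulty is that the next quantifier can see the degenerate, lower-dimensional parts of the projection. We therefore need a notion of degree that records those parts and still obeys the generic estimate.

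**Definition.** A *chain* is a finite sequence $c_0,\dots,c_J$ of real polynomials with no common real zero. Its *strata* are the sets
$$Z_j=\{c_0=\dots=c_{j-1}=0,\ c_j\ne0\}.$$
The chain *controls* a set $S$ if membership in $S$ is locally constant on each stratum, in the relative topology. We say that $S$ has *chain degree at most $D$*, where $D\ge1$ is an integer, if it is controlled by a chain of polynomials of degree at most $D$.

The length of the chain is unrestricted, and will not enter any estimate.

**LEMMA 2.1** *An atomic predicate of degree at most $d$ defines a set of chain degree at most $d$. A Boolean combination of sets of chain degrees at most $D_1,\dots,D_m$ has chain degree at most $D_1+\dots+D_m$.*

**Proof:** A sign condition on $p$ is controlled by the chain $p,1$. Given two chains $(c_i)$ and $(c'_j)$, list the products $c_ic'_j$ in lexicographic order. At any point, the first non-vanishing product is the product of the first non-vanishing members. The new strata are therefore the intersections of the old ones, and the new chain controls every Boolean combination of sets controlled by either. Induction on $m$ finishes the proof. ■

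The next step compresses a whole chain into one polynomial. For $w_0,\dots,w_J\ge0$, let
$$M(w)=2\sum_iw_i^2-\Big(\sum_iw_i\Big)^2.$$
Call the index $j$ *dominant* if $w_j>\sum_{i\ne j}w_i$. There is at most one such index. If $w_j$ is the largest entry and $\sigma$ is the sum of all entries, then $M(w)\le2w_j\sigma-\sigma^2=w_j^2-(\sigma-w_j)^2$. Hence
$$M(w)>0\ \Longrightarrow\ \text{some index }j\text{ is dominant, and }M(w)\le w_j^2.\tag{2}$$

Let $c_0,\dots,c_J$ be a chain of polynomials of degree at most $D$ in $(y,z)\in\mathbb R^\ell\times\mathbb R^r$. Put $E=4D+2$ and
$$F(y,z)=M(\eta_0c_0^2,\dots,\eta_Jc_J^2)-\sum_{i=1}^rz_i^E.\tag{3}$$
We shall compare $F$ with a level $\tau$. The auxiliary numbers are chosen in the order
$$\tau,\ \eta_J,\ \eta_{J-1},\ \dots,\ \eta_0.$$
A statement holds *eventually* if it holds whenever each of these numbers is sufficiently large in terms of those chosen before it. A finite conjunction of statements that hold eventually also holds eventually. All the numbers are taken to be at least 1.

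Approximating strata by compact sets at successive scales is an idea used by Gabrielov and Vorobjov (2009). The purpose of (3) is to treat all the strata at once, in degree $4D+2$.

**LEMMA 2.2** *Suppose the chain controls $S$. Let $\Gamma\subseteq\mathbb R^\ell$ be compact, let $p\in S\cap(\Gamma\times\mathbb R^r)$, and let $C$ be a closed set disjoint from $S$. Put*
$$G=\{(y,z)\in\Gamma\times\mathbb R^r:F(y,z)\ge\tau\}.$$
*Then eventually $F(p)>\tau$, and $p$ lies in a compact, relatively open subset $U$ of $G$ that is disjoint from $C$.*

**Proof:** Let $p\in Z_j$, and write $w_i=\eta_ic_i^2$. By (2), every point of $G$ has a dominant index. Dominance is an open condition, so the part $G_j$ of $G$ on which $j$ is dominant is both open and closed in $G$.

At $p$ we have $w_i=0$ for $i<j$, and $c_j\ne0$. The number $\eta_j$ is chosen after $\tau$ and after the $\eta_i$ with $i>j$, and $F(p)\to\infty$ as it grows. So eventually $F(p)>\tau$ and $p\in G_j$.

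Again by (2), $G_j$ is contained in
$$K=\Big\{(y,z)\in\Gamma\times\mathbb R^r:\ \eta_j^2c_j^4\ge1+\sum_iz_i^E\Big\}.$$
This set is compact, because $E$ is even and exceeds $4D$. Of the auxiliary numbers it depends only on $\eta_j$. Since $c_j\ne0$ on $K$, the set
$$K\cap Z_j=K\cap\{c_0=\dots=c_{j-1}=0\}$$
is compact too. Membership in $S$ is locally constant on it, so it splits into compact sets $A\subseteq S$ and $A'$ disjoint from $S$. Choose disjoint open sets $O\supseteq A$ and $O'\supseteq A'\cup C$, depending only on $\eta_j$.

We claim that eventually $G_j\subseteq O\cup O'$. This is clear if the compact set $K\setminus(O\cup O')$ is empty, as it is when $j=0$. Otherwise $\max_{i<j}c_i^2$ has a positive lower bound on that set. On $G_j$, dominance gives
$$c_i^2\le\frac{\eta_j}{\eta_i}\max_Kc_j^2\qquad(i<j).$$
These $\eta_i$ are chosen after $\eta_j$, which proves the claim.

Take $U=G_j\cap O=G_j\setminus O'$. It is open and closed in the closed set $G$, lies in $K$, and misses $C$. It contains $p$, since $p\in K\cap Z_j\cap S=A$. ■

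**LEMMA 2.3** *If $S\subseteq\mathbb R^\ell\times\mathbb R^r$ has chain degree at most $D$, then $T=\{y:\exists z\ (y,z)\in S\}$ has chain degree at most $(6D)^{r+1}$.*

**Proof:** Form $F$ from a chain controlling $S$. We first construct a polynomial that vanishes at the critical values of $F(y,\cdot)$. The use of pure powers for this purpose is standard in the critical point method (Basu, Pollack and Roy, 1996).

Regard the $\eta_j$ as indeterminates. Modulo $\partial F/\partial z_i$, the power $z_i^{E-1}$ equals a polynomial of total degree less than $E-1$ in $(y,z)$. Substituting it in a monomial lowers the degree in $z$ and does not raise the total degree in $(y,z)$. Let $\alpha,\beta$ range over $\{0,\dots,E-2\}^r$. Repeated substitution gives
$$z^\alpha F\equiv\sum_\beta B_{\alpha\beta}(y,\eta)\,z^\beta\pmod{\partial F/\partial z_1,\dots,\partial F/\partial z_r},$$
where each $B_{\alpha\beta}$ is zero or has degree at most $E+|\alpha|-|\beta|$ in $y$. Define
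$$\Delta(y,\tau,\eta)=\det(\tau I-B).$$
At a critical point $z$ of $F(y,\cdot)$, the non-zero vector $(z^\beta)_\beta$ is an eigenvector of $B$ with eigenvalue $F(y,z)$. So if $\Delta\ne0$, then $\tau$ is not a critical value. In each term of the determinant the differences $|\alpha|-|\beta|$ sum to zero, whence
$$\deg_y\Delta\le E(E-1)^r\le(6D)^{r+1}.$$

Write $\Delta=\sum_ic'_i(y)\mu_i$, where the $\mu_i$ are distinct monomials in $\tau$ and $\eta$. Order them so that, of any two, the earlier has the larger exponent in the last-chosen variable at which they differ. Then for $i'>i$ the ratio $\mu_{i'}/\mu_i$ is eventually below any given positive constant. As $\Delta$ is monic in $\tau$, one of the $c'_i$ equals 1, so the $c'_i$ form a chain. We show that it controls $T$.

Suppose not. Then some stratum $Z'_i$ contains a path from a point $y_0\in T$ to a point $y_1\notin T$. Let $\Gamma$ be the image of this path. On $\Gamma$,
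$$\Delta/\mu_i=c'_i+\sum_{i'>i}c'_{i'}\,\mu_{i'}/\mu_i,$$
where $|c'_i|$ is bounded away from zero and the other coefficients are bounded. So eventually $\Delta\ne0$ throughout $\Gamma$.

Pick $p=(y_0,z_0)\in S$ and put $C=\{y_1\}\times\mathbb R^r$. Fix auxiliary numbers for which $\Delta\ne0$ on $\Gamma$ and the conclusion of lemma 2.2 holds. The projection of $U$ to $\Gamma$ is compact, contains $y_0$, and omits $y_1$.

This projection is also open in $\Gamma$. For let $(y,z)\in U$. Since $\tau$ is not a critical value of $F(y,\cdot)$, there are points $z'$ arbitrarily near $z$ with $F(y,z')>\tau$. Since $U$ is open in $G$, we may choose one with $(y,z')\in U$. Then $(y',z')\in U$ for all $y'\in\Gamma$ near $y$. This contradicts the connectedness of $\Gamma$. ■

**LEMMA 2.4** *Suppose that for every instance $x$ the set $S_x=\{y\in\mathbb R^k:\Psi(x,y)\}$ has chain degree at most $D$. If $\Lambda\ge6$ and $36D\le2^\Lambda$, then $\mathrm{VCdim}(\mathcal C)\le k(\Lambda+\log8\Lambda)\le2k\Lambda$.*

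**Proof:** Let $v\ge k$ instances be shattered by a set $Y$ of $2^v$ parameter vectors; for $v<k$ there is nothing to prove. For each of these instances $x$, form the polynomial (3) from a chain controlling $S_x$, with $\ell=0$ and with the $k$ parameters in the role of $z$.

Apply lemma 2.2 to every $p\in Y\cap S_x$, with $C=Y\setminus S_x$. Do the same for the complement of $S_x$, which is controlled by the same chain. One choice of auxiliary numbers serves for all these applications. We obtain a polynomial $F_x-\tau_x$ of degree at most $6D$ that is positive on $Y$. No connected set on which it is positive meets both $Y\cap S_x$ and $Y\setminus S_x$, because each set $U$ is open and closed in $G$.

The points of $Y$ therefore lie in different components of the set where none of the $v$ polynomials vanishes. Theorem 2.1 gives $2^v\le2(24eDv/k)^k$. With $u=v/k$, this implies
$$2^u\le48eDu\le4u\,2^\Lambda.$$
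If $u>2\Lambda$, then $2^{u/2}<4u$ with $u>12$, which is impossible. So $u\le2\Lambda$, and substituting back gives $u\le\Lambda+\log8\Lambda$. Finally, $8\Lambda\le2^\Lambda$ for $\Lambda\ge6$. ■

The theorem now follows by passing through the blocks from the inside out.

**Proof of theorem 2.2:** Fix an instance. By lemma 2.1 the matrix defines a set of chain degree at most $sd$. Complementation preserves chain degree, so lemma 2.3 applies to universal as well as existential blocks. A block of $r\ge1$ variables replaces the bound $D$ by $D'=(6D)^{r+1}$, and
$$36D'\le(36D)^{r+1}.\tag{4}$$
After all the blocks we have $36D\le(36sd)^P=2^\Lambda$. Since $P\ge2$, we have $\Lambda\ge6$, and lemma 2.4 applies. ■

For an algorithm one could substitute $s,d=2^{O(t)}$ in theorem 2.2, but a better bound is available.

**THEOREM 2.3** *Let $\mathcal C$ be defined by (1), with a matrix of runtime $t$. Then $\mathrm{VCdim}(\mathcal C)=O(ktP')$, with an absolute constant.*

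**Proof:** Negating the test if necessary, assume $Q_\omega=\exists$. Fix an instance, and one of the at most $2^t$ accepting paths of the algorithm. In the manner of Ben-Or (1983), we describe the path by equations in new variables.

Each computed value $v$ receives a variable and its defining equation. A division $v=v'/v''$ is written as $vv''=v'$ and $v''w=1$, with a new variable $w$. The possible outcomes of a comparison,
$$v=0,\qquad v\ne0,\qquad\pm v>0,\qquad\pm v\ge0,$$
are written respectively as
$$v=0,\qquad vw=1,\qquad\pm vw^2=1,\qquad\pm v=w^2.$$
Summing squares leaves a single equation of degree at most 6. It involves at most $2t$ new variables and at most $2t$ variables of the last block.

By lemma 2.3, the set of $(y,z^{[1]},\dots,z^{[\omega-1]})$ for which some $z^{[\omega]}$ leads along this path has chain degree at most $36^{4t+1}$. By lemma 2.1, the union over all accepting paths has chain degree at most $2^t36^{4t+1}=2^{O(t)}$. Now apply (4) to the remaining blocks, and then lemma 2.4. ■

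**Remarks:**

1. The instance is held fixed in both proofs. Theorem 2.2 therefore remains true when the coefficients of the atomic predicates are arbitrary functions of $x$.

2. Prenex form is not needed for theorem 2.2. Let $s$ count occurrences of atomic predicates, and let $P$ be the largest product $\prod(n_i+1)$ along a sequence of nested blocks. Then $36D\le(36sd)^P$ follows by induction on the formula, using lemma 2.1 at connectives and (4) at quantifiers.

### 2.2. Lower Bounds

We now show that every prefix can express the $P$-fold iterate of a function. The simplest case shows the mechanism. For a function $f$,
$$f^2(\alpha)=\beta\iff\exists u\,\big(f(\alpha)=u\wedge f(u)=\beta\big),$$
$$f^2(\alpha)\ne\beta\iff\exists u\,\big(f(\alpha)=u\wedge f(u)\ne\beta\big).$$
A statement and its negation can both be split in two, so universal and existential blocks can both do useful work. The same observation saves alternations in time-space lower bounds (Fortnow et al., 2005). A comparable doubling per quantifier occurs for linear orders (Fagin et al., 2021).

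To lose nothing, we must also avoid spending variables on selecting a conjunct or copying its arguments. We put the selection in the integer part of a variable that is needed anyway, and let the matrix trace the arguments back.

Let $f:[0,1)\to[0,1)$, let $a\in[0,1)$, and let $H\subseteq[0,1)$. Assume $Q_1=\exists$; negating a test reverses its quantifiers and preserves its V-C dimension. Put $n_0=0$ and $L_j=\prod_{i\ge j}(n_i+1)$, so that $L_1=P$ and $L_{\omega+1}=1$.

*The game.* Two players move alternately, move $j$ being the choice of $z^{[j]}$. The move is *legal* if
$$z^{[j]}\in[0,n_{j-1}+1)\times[0,1)^{n_j-1},$$
and whoever first moves illegally loses. Write $i_{j-1}$ for the integer part of $z^{[j]}_1$, and $u^j_1,\dots,u^j_{n_j}$ for the fractional parts of the coordinates of $z^{[j]}$.

The player making move $j$ defends a *claim* $f^{L_j}(\alpha_j)\in H_j$, starting from $\alpha_1=a$ and $H_1=H$. With $u^j_0=\alpha_j$, the move splits this claim into $n_j+1$ *parts*,
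$$f^{L_{j+1}}(u^j_i)\in H_{j,i}\qquad(0\le i\le n_j),$$
where $H_{j,i}=\{u^j_{i+1}\}$ for $i<n_j$, and $H_{j,n_j}=H_j$. For $j<\omega$, the next player selects part $i_j$ and defends its negation:
$$\alpha_{j+1}=u^j_{i_j},\qquad H_{j+1}=[0,1)\setminus H_{j,i_j}.$$
If all moves are legal, the last player wins exactly when all the final parts are true. Each of these involves one application of $f$.

A player with a true claim can supply the true iterates. All the parts are then true, and the opponent must take up a false claim. A false claim has a false part however it is split, and selecting that part gives the other player a true claim again. Hence the first player has a winning strategy if and only if $f^P(a)\in H$. With the matrix "the first player wins", formula (1) expresses this statement.

*The size of the matrix.* Legality and the values of the $i_j$ are determined by comparisons of single variables with integers. There are at most $\sum_j(2n_j+n_{j-1})\le3N$ distinct comparisons.

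By a *term* we mean $a$, a variable $z^{[j]}_r$ with $r\ge2$, or an expression $z^{[j]}_1-i$ with $0\le i\le n_{j-1}$. There are at most $2N$ terms. A *check* is a statement $f(\alpha)=\beta$ or $f(\alpha)\in H$, where $\alpha$ and $\beta$ are terms. Once the $i_j$ are known, each final part is a check or a negated check. We identify it by distinguishing cases.

(i) For part 0, branch on $i_{\omega-1}$, which fixes the term for $u^\omega_1$. To find $\alpha_\omega$, continue to branch on earlier $i_j$ for as long as the value found is 0. At the first non-zero value we have $\alpha_\omega=u^j_{i_j}$; if $i_j=1$, one more branching, on $i_{j-1}$, fixes its term. If all the values are 0, then $\alpha_\omega=a$. Different cases give different terms for $\alpha_\omega$, so there are at most $2N$ cases.

(ii) For part $n_\omega$, branch on $i_{\omega-1}$, which fixes the term for $u^\omega_{n_\omega}$. Continue backwards for as long as $i_j=n_j$. At the first $j$ with $i_j<n_j$, the set $H_\omega$ is $\{u^j_{i_j+1}\}$ complemented $\omega-j$ times; if $i_j=0$, branch once more on $i_{j-1}$. If there is no such $j$, then $H_\omega$ is $H$ complemented $\omega-1$ times. Again there are at most $2N$ cases.

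(iii) Of the remaining parts, only part 1 needs a branching, on $i_{\omega-1}$. Together they use at most $N$ checks.

The matrix thus contains at most $5N$ occurrences of checks and $O(N)$ occurrences of comparisons.

*The function.* Given $s\ge8N$ and $d\ge2$, put
$$q=\lfloor s/8N\rfloor,\qquad b=q\lfloor d/2\rfloor\ge\frac{sd}{48N}.$$
Let $f(\alpha)$ be the fractional part of $b\alpha$, let $H=(\tfrac12,1)$, and let $a=\sum_{r=1}^kx_ry_r$.

We trade size for degree by multiplying factors in groups, as Goldberg and Jerrum do. Divide $\{0,\dots,b-1\}$ into $q$ groups $I$ of size $\lfloor d/2\rfloor$. For $\alpha,\beta\in[0,1)$,
$$f(\alpha)=\beta\iff\bigvee_I\Big[\prod_{i\in I}(b\alpha-\beta-i)=0\Big],$$
$$f(\alpha)\in H\iff\bigvee_I\Big[\prod_{i\in I}(2b\alpha-2i-1)(b\alpha-i-1)<0\Big].$$
The term $a$ is quadratic and all other terms are linear. The second kind of check is never applied to $a$. So all degrees are at most $d$, and the size is at most $3N+5Nq\le s$.

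*The shattered set.* Let $v=\lfloor P\log b\rfloor+1$. Consider the $kv$ instances
$$x=2^{i-1}b^{-P}\,\mathbf e_r\qquad(1\le i\le v,\ 1\le r\le k),$$
where $\mathbf e_r$ is the $r$th unit vector. Give $y_r$ the binary expansion $0.\beta_1\dots\beta_v1$. Then $a\in[0,1)$, and $f^P(a)$ is the fractional part of $2^{i-1}y_r$. This lies in $H$ exactly when $\beta_i=1$. The $kv$ digits can be chosen independently, so the instances are shattered. This establishes the following.

**THEOREM 2.4** *For every prefix and all $k\ge1$, $s\ge8N$ and $d\ge2$, there is a matrix of size $s$ and degree $d$ for which (1) defines a class of V-C dimension at least $kP\log(sd/48N)$.*

Together with theorem 2.2 it gives the answer to our question.

**COROLLARY 2.2** *Let $V$ be the largest V-C dimension attainable with a given prefix, $k$ parameters, size $s\ge8N$ and degree $d\ge2$. If $sd\ge(48N)^2$, then*
$$\tfrac12\,kP\log sd\le V\le3\,kP\log sd.$$
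*Moreover $V/(kP\log sd)\to1$ as $\log sd/\log2N\to\infty$, uniformly in $k$ and the prefix.*

Taking $q=d=2$ gives a formula with $O(N)$ occurrences of atomic predicates and V-C dimension at least $kP$. So, when $N$ is polynomially bounded, a family of prefixes guarantees polynomial V-C dimension for formulas of polynomial length precisely when $P$ is polynomially bounded. In particular the question of Goldberg and Jerrum has a negative answer, with or without the restriction to polynomial length.

The same game serves for algorithms. In $O(k+N)$ steps one can compute $a$, test legality, find each $i_j$ by linear search, and keep track of $\alpha_j$ and $H_j$. Take $b=2^h$, so that $f$ is computed by $h$ doublings modulo 1. The final parts then take $O((n_\omega+1)h)$ steps. If $t$ is at least a large constant times $k+N$, we can afford an integer $h=\Omega(t/(n_\omega+1))$ with $h\ge1$. At least $kPh$ instances are shattered, so theorem 2.3 is tight as well.

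**THEOREM 2.5** *There is an absolute constant $c$ such that, for every prefix and all $t\ge c(k+N)$, some matrix of runtime $t$ defines through (1) a class of V-C dimension $\Omega(ktP')$.*

If each quantified variable is charged one unit of time, then for fixed $\omega$ the largest V-C dimension in total time $t\gg k$ is $\Theta(kt^\omega)$. Some tests with $\omega+1$ blocks and time $t$ therefore need time $\Omega(t^{1+1/\omega})$ when only $\omega$ blocks are allowed.

## 3. Applications

We give one application to learning and one to real algebraic geometry.

### 3.1. Neural Nets

Consider a feedforward net with $k$ weights, each used once, and $n\le k$ inputs. Let its activation be a fixed piecewise rational function, so that it can be evaluated in $O(k)$ steps. Suppose that before an input is classified, two opponents take $\omega$ alternating turns to perturb it, each time by a vector of prescribed maximum length. Call the input positive if the first opponent can force acceptance.

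The matrix has runtime $O(k+\omega n)$, so theorem 2.3 bounds the V-C dimension by
$$O\big(k(k+\omega n)(n+1)^{\omega-1}\big),$$
with a constant that depends only on the activation. One turn gives $O(k^2)$, which is the bound that the runtime theorem of Goldberg and Jerrum gives for the unperturbed net.

### 3.2. Quantifier Elimination

Consider formulas with a single free variable $y$.

**THEOREM 3.1** *For every prefix and all $s\ge10N$ and $d\ge1$, the largest number of boundary points of a subset of $\mathbb R$ defined with a matrix of size $s$ and degree $d$ lies between $(sd/20N)^P$ and $(36sd)^P$.*

**Proof:** The proof of theorem 2.2 gives a controlling chain of degree at most $(36sd)^P$. Every boundary point is a root of the first member of the chain that is not identically zero.

For the lower bound, use the game of section 2.2 with $a=y$ and $H=\{0\}$, and add the condition $0\le y<1$. All terms are now linear and all checks are equations, so the groups may have size $d$. Take $q=\lfloor s/10N\rfloor$ and $b=qd\ge sd/20N$. The size is at most $3N+5Nq+2\le s$. The set defined is $\{jb^{-P}:j=0,\dots,b^P-1\}$. If $Q_1=\forall$, use its complement. ■

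Take every $n_i=1$, with $d=1$ and $q=2$. The formula then has $N$ quantified variables and $O(N)$ occurrences of linear predicates, with integer coefficients of absolute value at most 3. It defines exactly $2^{2^N}$ points. In any equivalent quantifier-free formula each of these points is a root of a non-zero polynomial that occurs, so the degrees sum to at least $2^{2^N}$. Conversely, by the upper bound, a formula of polynomial size and degree has at most $2^{2^{N+O(\log\log N)}}$ boundary points.

The theorem also shows that the exponent $P$ on $s$, which appears in the elimination bounds of section 1.2, cannot be lowered for any prefix.

## 4. Open Problems

Our bounds do not settle the case of very small matrices. When $s$ is proportional to $N$ and $d$ is constant they differ by a factor $\log N$, and for $s<8N$ theorem 2.4 gives nothing. Can a bounded number of predicates of bounded degree still double the V-C dimension with every quantified variable?

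Lemma 2.3 describes a projection without deciding which components of the strata belong to it. We do not know whether there is an elimination algorithm whose running time has exponent $O(P)$ on $d$, with a constant independent of $\omega$. The lemma also relies on a determinant for which we have no substitute when the exponential function is allowed, so the cost of a quantifier for sigmoidal nets remains to be found.

## References

Basu, S. (1999). New Results on Quantifier Elimination over Real Closed Fields and Applications to Constraint Databases. *Journal of the ACM* **46**, pp. 537-555.

Basu, S., Pollack, R., & Roy, M.-F. (1996). On the Combinatorial and Algebraic Complexity of Quantifier Elimination. *Journal of the ACM* **43**, pp. 1002-1045.

Ben-Or, M. (1983). Lower Bounds for Algebraic Computation Trees. *Proceedings of the 15th ACM Symposium on Theory of Computing*, pp. 80-86.

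Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M.K. (1989). Learnability and the Vapnik-Chervonenkis Dimension. *Journal of the ACM* **36**, pp. 929-965.

Bochnak, J., Coste, M., & Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Brown, C.W., & Davenport, J.H. (2007). The Complexity of Quantifier Elimination and Cylindrical Algebraic Decomposition. *Proceedings of ISSAC 2007*, pp. 54-60.

Davenport, J.H., & Heintz, J. (1988). Real Quantifier Elimination is Doubly Exponential. *Journal of Symbolic Computation* **5**, pp. 29-35.

Fagin, R., Lenchner, J., Regan, K.W., & Vyas, N. (2021). Multi-Structural Games and Number of Quantifiers. *Proceedings of LICS 2021*.

Filmus, Y., Moran, S., Nesterova, E., Rosenfeld, N., & Shlimovich, A. (2026). Strategic PAC Learnability via Geometric Definability. arXiv:2605.13426.

Fortnow, L., Lipton, R., van Melkebeek, D., & Viglas, A. (2005). Time-Space Lower Bounds for Satisfiability. *Journal of the ACM* **52**, pp. 835-865.

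Gabrielov, A., & Vorobjov, N. (2009). Approximation of Definable Sets by Compact Families, and Upper Bounds on Homotopy and Homology. *Journal of the London Mathematical Society* **80**, pp. 35-54.

Gabrielov, A., Vorobjov, N., & Zell, T. (2004). Betti Numbers of Semialgebraic and Sub-Pfaffian Sets. *Journal of the London Mathematical Society* **69**, pp. 27-43.

Goldberg, P.W., & Jerrum, M.R. (1995). Bounding the Vapnik-Chervonenkis Dimension of Concept Classes Parameterized by Real Numbers. *Machine Learning* **18**, pp. 131-148.

McCallum, S., Parusiński, A., & Paunescu, L. (2019). Validity Proof of Lazard's Method for CAD Construction. *Journal of Symbolic Computation* **92**, pp. 52-69.

Nguyen, D., & Pak, I. (2019). VC-Dimension of Short Presburger Formulas. *Combinatorica* **39**; arXiv:1710.04171.

Renegar, J. (1992). On the Computational Complexity and Geometry of the First-Order Theory of the Reals, Part I. *Journal of Symbolic Computation* **13**, pp. 255-299.

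Warren, H.E. (1968). Lower Bounds for Approximation by Nonlinear Manifolds. *Transactions of the AMS* **133**, pp. 167-178.

Weispfenning, V. (1988). The Complexity of Linear Problems in Fields. *Journal of Symbolic Computation* **5**, pp. 3-27.
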